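\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Tight Bounds for Variable-to-Variable Coding of Memoryless Sources and an Inverse-Cube Bound for Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
It is shown that every discrete memoryless source has $d$-ary variable-to-variable codes with average phrase length at most $L$, average redundancy rate at most $(\frac{4}{27}\ln d+o(1))L^{-3}$, and maximal redundancy rate at most $(1+o(1))L^{-2}$. The exponents previously known for all sources were $5/3$ (Khodak, 1972) and $4/3$. Both bounds are tight, including the constants: the first is attained by sources with a countable alphabet, and the second by a binary source. An explicit bound of order $L^{-3}$ is also proved for every finite-alphabet source whose conditional letter probabilities are bounded away from one, when the dictionary may depend on the past. This bound needs neither stationarity nor finite memory. Applications to Markov sources with fixed dictionaries are given.
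\end{abstract}

\section{Introduction}

A uniquely decodable code can have a small redundancy only if the source distribution $P$ is close to the distribution induced by the codeword lengths $l$. Csisz\'ar \cite{Csiszar} quantified this by Pinsker's inequality. Sason \cite{Sason} sharpened the estimate, using a tight bound on Jeffreys' divergence, for $d$-ary codes whose deviations $\delta=l+\log_d P$ are non-negative. These results are necessary conditions for a given set of source words. They lead to the question of how small the deviations and the redundancy can be made when the words can be chosen as well.

This is the problem of variable-to-variable coding. The source sequence is parsed into phrases of average length at most $L$, and each phrase is encoded by a prefix code. Block codes and Tunstall codes guarantee a redundancy of order $1/L$ per letter (see \cite{DS}). In 1972, Khodak \cite{Khodak} obtained the order $L^{-5/3}$ for every memoryless source with a finite alphabet. His idea was to use phrases whose log-probabilities lie close to integers, on either side. Bugeaud, Drmota and Szpankowski \cite{BDS} gave a constructive proof, extended it to Markov sources, and obtained the order $L^{-4/3}$ for the maximal redundancy. They also stated upper and lower bounds for Lebesgue-almost every source. Bounds of that kind do not apply to a specified source, and they are not our subject. Khodak's bound is still cited in \cite{Merhav} as the best known one for an arbitrary memoryless source.

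This paper determines the best exponents and constants that hold for all discrete memoryless sources. The exponents are $3$ and $2$, and the constants are $\frac{4}{27}\ln d$ and $1$. No arithmetic assumption is made on the probabilities.

The exponent $3$ does not depend on independence. Consider any distribution on strings of $n$ letters from a finite alphabet, with conditional letter probabilities at most $\rho<1$, and let the dictionary depend on the past. For $k$ up to a constant fraction of $n$, the string can be cut into at least $k$ separately encoded phrases on average, with a total redundancy of $3+O(k^3/n^2)$ digits. The implied constants depend only on $d$ and $\rho$. Thus order $n^{2/3}$ codeword terminations cost a bounded number of digits in total, whereas the usual estimate charges one digit for each.

Section~\ref{sec:prelim} fixes the notation and quotes a result on return times. Section~\ref{sec:bounds} contains the bounds, their proofs and a discussion. Section~\ref{sec:markov} applies them to Markov sources.

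\section{Preliminaries}
\label{sec:prelim}

The source $U_1,U_2,\ldots$ has a known law $P$ and a finite or countable alphabet $\cU$ with at least two letters. Words of probability zero are ignored. The code alphabet has size $d\ge2$, and $\log$ denotes the natural logarithm.

\begin{definition}
A {\em dictionary} is a prefix-free set of non-empty words, called {\em phrases}, of total probability one. A {\em scheme} is a dictionary with an integer $l(w)$ assigned to each phrase $w$. Writing $W$ for the random phrase, let
\[
\delta(w)\triangleq l(w)+\log_d P(w),\qquad T\triangleq\E|W|,\qquad \Delta\triangleq\E\,\delta(W),\qquad c\triangleq\sum_w d^{-l(w)}=\E\,d^{-\delta(W)}.
\]
A scheme is a {\em code} if $c\le1$, that is, if the $l(w)$ are the lengths of a $d$-ary prefix code.
\end{definition}

The function $\psi(y)\triangleq d^{-y}-1+y\log d$ is convex and non-negative, and
\begin{equation}
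\Delta\log d=\E\,\psi(\delta(W))+1-c.
\label{eq:psi}
\end{equation}
In particular, $\Delta\ge0$ for every code.

\begin{definition}
For a memoryless source, the least {\em average} and {\em maximal redundancy rates} are
\[
R(L)\triangleq\inf\frac{\Delta}{T},\qquad R^*(L)\triangleq\inf\frac{\sup_w\delta(w)}{T},
\]
where both infima are over codes with $T\le L$.
\end{definition}

For a source with memory, the dictionary and its code are allowed to depend on the letters already decoded.

\begin{definition}
An {\em adaptive code} for $U^n=(U_1,\ldots,U_n)$ parses $U^n$ into phrases, the last of which ends at time $n$. Whenever a phrase starts after a past $h$, it is selected and encoded by a code for the conditional law $P(\cdot\,|h)$. The {\em redundancy} is the expectation of the total codeword length plus $\log_dP(U^n)$. Let $N$ be the number of phrases, let $\Delta_n(k)$ be the infimum of the redundancy subject to $\E N\ge k$, and let
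\[
R_{\rm a}(L)\triangleq\limsup_{n\to\infty}\frac{\Delta_n(n/L)}{n}.
\]
\end{definition}

We use the following classical result of Kakutani \cite{Kakutani} and Kac \cite{Kac}. In this form it does not require ergodicity.

\begin{theorem}
\label{thm:kac}
Consider an invertible measure-preserving map of a probability space, and a set $A$ of positive measure. Almost every point of $A$ returns to $A$, the first-return map preserves the measure restricted to $A$, and the integral of the first-return time over $A$ is at most $1$.
\end{theorem}

\section{Bounds on the Redundancy of Variable-to-Variable Codes}
\label{sec:bounds}

The results are stated in Sections~\ref{sub:general}--\ref{sub:tight}, proved in Section~\ref{sub:proofs}, and discussed in Section~\ref{sub:discussion}.

\subsection{A Bound for Sources with Arbitrary Memory}
\label{sub:general}

Let
\[
\beta\triangleq\frac{d\log d}{d-1},\qquad C_d\triangleq\frac{4}{27}\,\beta\log d .
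\]
For binary codes, $C_2<0.143$.

\begin{theorem}
\label{thm:general}
Let $\cU$ be finite, and suppose that $P(u|h)\le\rho<1$ for every letter $u$ and every past $h$. Let $n\ge2$ be such that $r\triangleq\lceil\log n/\log(1/\rho)\rceil<n$. Then
\begin{equation}
\Delta_n(k)\le3+\frac{C_d\,k^3}{(1-\rho)^3(n-r)^2}\qquad\text{for }\ 0\le k\le\frac{(1-\rho)(n-r)}{8\log d}.
\label{eq:general}
\end{equation}
Consequently,
\[
R_{\rm a}(L)\le\frac{C_d}{(1-\rho)^3L^3}\qquad\text{for }\ L>\frac{8\log d}{1-\rho}.
\]
\end{theorem}

\begin{remark}
The bound does not involve the size of $\cU$, and the source need not be stationary. For large $n$, it gives at least $(1-\rho)C_d^{-1/3}(n-r)^{2/3}$ phrases on average, at a total redundancy of at most four digits.
\end{remark}

\subsection{Tight Bounds for Memoryless Sources}

For a memoryless source, one dictionary suffices and the factors $\beta$ and $(1-\rho)^{-3}$ disappear in the limit.

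\begin{theorem}
\label{thm:dms}
Every memoryless source with a finite or countable alphabet satisfies
\begin{align}
\limsup_{L\to\infty}L^3R(L)&\le\frac{4}{27}\log d,\label{eq:avg}\\
\limsup_{L\to\infty}L^2R^*(L)&\le1.\label{eq:max}
\end{align}
One family of codes achieves both bounds. If $\cU$ is finite and some $\log_dP(u)$ is irrational, the dictionaries can be taken to be finite.
\end{theorem}

\begin{remark}
For $d=2$ and a finite alphabet, finite dictionaries always suffice. Indeed, the numbers $2^{i/q}$, $0\le i<q$, are linearly independent over the rationals. So if all $\log_2P(u)$ are rational, then $\sum_uP(u)=1$ forces them to be integers, and a code on single letters has $\delta=0$.
\end{remark}

\subsection{Sources that Attain the Bounds}
\label{sub:tight}

\begin{theorem}
\label{thm:tight}
Consider a memoryless source with $\log_dP(u)\equiv\alpha\pmod 1$ for all $u$, where $\alpha\in(0,1)$ is irrational. Then \eqref{eq:max} holds with equality, and
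\begin{equation}
\limsup_{L\to\infty}L^3R(L)\ge4(\sqrt5-2)\cdot\frac{4}{27}\log d.
\label{eq:golden}
\end{equation}
If the continued fraction of $\alpha$ has unbounded partial quotients, then \eqref{eq:avg} holds with equality. Both lower bounds on $R$ also hold for $R_{\rm a}$.
\end{theorem}

\begin{remark}
Every irrational $\alpha\in(0,1)$ occurs. Write $d^{-\alpha}=\sum_ud^{-k_u}$ by means of the base-$d$ expansion, and put $P(u)=d^{\alpha-k_u}$. This source has finite entropy, and its alphabet is in general infinite. Hence the constant in \eqref{eq:avg} cannot be lowered.

The binary source $P=\bigl(\frac1{d+1},\frac d{d+1}\bigr)$ also satisfies the hypothesis. It attains \eqref{eq:max}, and it comes within $6\%$ of \eqref{eq:avg} because $4(\sqrt5-2)>0.944$. It also shows that the exponent $3$ in Theorem~\ref{thm:general} is optimal.
\end{remark}

\subsection{Proofs}
\label{sub:proofs}

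\subsubsection{Proof of Theorem~\ref{thm:general}}

We construct a coding distribution $Q$, and start a new phrase whenever the $Q$-probability of the past is an integer power of $d$. The ratio $z=Q/P$ is controlled by dynamic programming, with a reward $M$ for each phrase. The main step shows that a suitable average of the value function drops by order $M^{3/2}$ at every letter, whatever the source is. The joint use of a convex envelope and its Legendre transform is suggested by the proof of the parabolic Aleksandrov--Bakel'man maximum principle \cite{Tso}.

Let $\cF$ be the set of convex functions $F\colon(0,\infty)\to\mathbb R$ such that $F(d\cdot z)=F(z)-\log d$ for all $z$. A {\em period} is an interval $[z,d\cdot z]$. Every $F\in\cF$ is strictly decreasing, so the values of $F(z)+\log z$ differ from each other by at most $\log d$. Define
\[
\widehat F(t)\triangleq\min_{z>0}\{F(z)+tz\}\quad(t>0),\qquad
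\Phi(F)\triangleq\frac1{2\log d}\int_1^d\bigl(F(z)+\widehat F(z)-1\bigr)\frac{\dd z}{z}.
\]
Then $\widehat F$ is concave and $\widehat F(d\cdot t)=\widehat F(t)+\log d$. The functional $\Phi$ is monotone, and it takes the value $y$ on the function $y-\log z$. Since $F(z)\ge F(1)-\log d-\log z$, it follows that
\begin{equation}
F(1)\le\Phi(F)+\log d.
\label{eq:osc}
\end{equation}
For $M>0$, put
\[
\lambda(M)\triangleq\frac{M}{\log d}\,\min\Bigl\{\sqrt{M/\beta},\ \frac18\Bigr\}.
\]

\begin{lemma}
\label{lem:envelope}
Let $G\in\cF$, let $\Gamma=\{z_0d^j\colon j\in\mathbb Z\}$ with $z_0>0$, and let $F$ be the largest convex function not exceeding $G-M\mathbf 1_\Gamma$. Then $F\in\cF$, $G-M\le F\le G$, and $F=G-M$ on $\Gamma$. The function $F$ is affine near every point outside $\Gamma$ at which $F<G$. Moreover,
\[
\Phi(F)\le\Phi(G)-\lambda(M).
\]
\end{lemma}

\begin{IEEEproof}
The function $G-M$ is a convex minorant of $G-M\mathbf 1_\Gamma$, and the set of convex minorants is invariant under $H(z)\mapsto H(d\cdot z)+\log d$. This gives the first assertions. If $z\notin\Gamma$ and $F(z)<G(z)$, then replacing $F$ by its chord on a short interval around $z$ gives another convex minorant. So $F$ equals that chord.

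We have $\Phi(G)-\Phi(F)=(I_1+I_2)/(2\log d)$, where
\[
I_1=\int(G-F)(z)\,\frac{\dd z}{z},\qquad I_2=\int(\widehat G-\widehat F)(t)\,\frac{\dd t}{t}.
\]
Both integrands are non-negative, and each integral may be taken over any period. Rescaling $z$ changes neither integral, so assume that $z_0=1$.

Let $-t_0$ be a subgradient of $G$ at $1$. It is also a subgradient of $F$ at $1$, because $F\ge G-M$ with equality there. Let $-t_1$ and $-t_2$ be the right and left derivatives of $F$ at $1$, so that $t_1\le t_0\le t_2$. The left derivative at $d$ is $-t_2/d$, which gives $t_2\le d\cdot t_1$. Also $t_2(1-1/d)\le F(1/d)-F(1)=\log d$, which gives $t_2\le\beta$.

On $[t_1,t_2]$ we have $\widehat F(t)=F(1)+t$. Hence $\widehat G-\widehat F$ is concave on this interval, and it equals $M$ at $t_0$. Therefore
\begin{equation}
I_2\ge\frac{M(t_2-t_1)}{2t_2}.
\label{eq:I2}
\end{equation}
If $F$ is affine on $[1,d]$, then $t_2=d\cdot t_1$ and $I_2\ge M/4$, which suffices.

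Otherwise $F=G$ somewhere in $(1,d)$. Let $z_-<1<z_+$ be the nearest points on either side of $1$ at which $F=G$. They lie within one period, and $F$ is affine on $[z_-,1]$ and on $[1,z_+]$. Thus
\[
G(z)-F(z)\ge\begin{cases}M-(t_0-t_1)(z-1),&1\le z\le z_+,\\ M-(t_2-t_0)(1-z),&z_-\le z\le1.\end{cases}
\]
The left side vanishes at $z_\pm$. So $t_1<t_0<t_2$, and the numbers $a=M/(t_0-t_1)$ and $b=M/(t_2-t_0)$ satisfy $a\le z_+-1$ and $b\le1-z_-$. The function $G-F$ therefore dominates two triangles of areas $Ma/2$ and $Mb/2$, whose centroids have abscissas $1+a/3$ and $1-b/3$. Jensen's inequality for $1/z$ gives
\[
I_1\ge\frac M2(a'+b'),\qquad a'=\frac a{1+a/3},\quad b'=\frac b{1-b/3}.
\]
Now $1/a'+1/b'=1/a+1/b=(t_2-t_1)/M$. By \eqref{eq:I2} and $t_2\le\beta$,
\[
I_1+I_2\ge\frac M2\Bigl(a'+\frac{M}{\beta a'}+b'+\frac M{\beta b'}\Bigr)\ge2M\sqrt{M/\beta}.
\]
\end{IEEEproof}

\begin{proposition}
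\label{prop:lagrange}
Let the source be as in Theorem~\ref{thm:general}. For every $m\ge1$ and $M>0$, there is an adaptive code for $U^m$ whose redundancy $\Delta_{\rm tot}$ satisfies
\begin{equation}
\Delta_{\rm tot}\log d\le2\log d+\frac{M\,\E N}{1-\rho}-m\lambda(M).
\label{eq:lagrange}
\end{equation}
\end{proposition}

\begin{IEEEproof}
For words $h$ of length $m$, let $F_h(z)=-\log z$. For shorter words, define recursively
\begin{equation}
G_h(z)=\min\Bigl\{\sum_uP(u|h)F_{hu}(z_u)\colon\ z_u>0,\ \sum_uP(u|h)z_u=z\Bigr\}.
\label{eq:dp}
\end{equation}
Let $F_h$ be obtained from $G_h$ as in Lemma~\ref{lem:envelope}, with $\Gamma_h=\{d^j/P(h)\colon j\in\mathbb Z\}$.

Functions in $\cF$ tend to $+\infty$ at $0$, so the minimizers in \eqref{eq:dp} form a non-empty compact convex set. Directly from \eqref{eq:dp},
\[
G_h\in\cF,\qquad G_h\le\sum_uP(u|h)F_{hu},\qquad\widehat G_h=\sum_uP(u|h)\widehat F_{hu}.
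\]
Hence $\Phi(F_h)\le\sum_uP(u|h)\Phi(F_{hu})-\lambda(M)$. By induction and \eqref{eq:osc}, the empty word $\emptyset$ satisfies
\begin{equation}
F_\emptyset(1)\le\log d-m\lambda(M).
\label{eq:root}
\end{equation}

Put $z_\emptyset=1$. Given $z_h$, let $(z_{hu})_u$ be an extreme point of the set of minimizers in \eqref{eq:dp} at $z=z_h$. Then $Q(h)=z_hP(h)$ defines a probability distribution on words of length $m$. Call a word $h$ with $|h|<m$ a {\em cut} if $z_h\in\Gamma_h$. Call it {\em flat} if it is not a cut and $F_h$ is affine near $z_h$. The empty word is a cut. We need two facts.

(i) {\em Every word has at most one flat child.} If $hu$ and $hv$ were flat, we could move $z_{hu}$ and $z_{hv}$ slightly, in either direction, while preserving the constraint in \eqref{eq:dp}. The objective is affine along this segment and has an interior minimum, so it is constant. This contradicts extremality.

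(ii) {\em If $h$ is neither a cut nor flat, then $F_h(z_h)=G_h(z_h)$ and $h$ has no flat child.} The equality follows from Lemma~\ref{lem:envelope}. If $hu$ were flat, then moving $z_{hu}$ alone would give an affine upper bound on $G_h$ near $z_h$ that is exact at $z_h$. It would be such a bound on $F_h$ too. A convex function with such a bound is affine near $z_h$, a contradiction.

Let $N$ and $N'$ be the numbers of cuts and of flat words among the proper prefixes of $U^m$. By (i) and (ii), $\E N'\le\rho\,\E(N+N')$, so $\E(N+N')\le\E N/(1-\rho)$. Telescoping \eqref{eq:dp} and using \eqref{eq:root} gives
\begin{align*}
D(P\|Q)=\E[-\log z_{U^m}]&=F_\emptyset(1)+\sum_{|h|<m}P(h)\bigl(G_h(z_h)-F_h(z_h)\bigr)\\
&\le\log d-m\lambda(M)+\frac{M\,\E N}{1-\rho}.
\end{align*}

Start a phrase at each cut $h$, and end it at the next cut or at time $m$. Give the phrase $w$ the length $\lceil-\log_dQ(w|h)\rceil$. These lengths satisfy Kraft's inequality. At a cut, $Q$ is a power of $d$, so rounding occurs only in the last phrase. The total length is thus less than $1-\log_dQ(U^m)$, and \eqref{eq:lagrange} follows.
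\end{IEEEproof}

It remains to prescribe the number of phrases. Let $m=n-r$ and $\kappa=k/((1-\rho)m)$, so that $\kappa\log d\le1/8$. Encode $U^r$ as a first phrase by a Shannon code, with redundancy less than $1$. For each value $h$ of $U^r$, the remaining $m$ letters have finitely many parsing rules, and we equip each rule with optimal prefix codes.

Consider the linear program that chooses a distribution on these rules for each $h$. It minimizes the overall mean redundancy of the last $m$ letters, subject to their overall mean number of phrases being at least $k$. Apply duality with the multiplier $M/((1-\rho)\log d)$, and apply Proposition~\ref{prop:lagrange} to each conditional source. This shows that the program is feasible and that its value is at most
\[
2+\frac m{\log d}\sup_{M>0}\{M\kappa-\lambda(M)\}=2+C_d\,m\kappa^3.
\]
To evaluate the supremum, write $M=\beta\mu^2$. The expression in braces is non-positive for $\mu\ge1/8$. For smaller $\mu$ it equals $\beta\mu^2(\kappa-\mu/\log d)$, which is largest at $\mu=\frac23\kappa\log d$.

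Only one constraint couples the different $h$, so an optimal vertex is randomized for at most one $h$. For that $h$, use the rule of least redundancy. The mean number of phrases falls by at most $m\rho^r\le1$, and the first phrase makes up for this. This proves \eqref{eq:general}, and the bound on $R_{\rm a}$ follows by letting $n\to\infty$.

\subsubsection{Proof of Theorem~\ref{thm:dms}}

We first construct schemes that satisfy Kraft's inequality on average over a random offset, and then remove the randomness. Let $\rho=\max_uP(u)$. Let $s(w)\in[-\frac12,\frac12)$ be the residue of $\log_dP(w)$ modulo $1$.

For $0<\eps<\frac12$ and $x\in[0,\eps)$, let $S_x$ be the scheme whose phrase ends at the time
\[
\tau_x=\min\{n\ge1\colon x+s(U^n)\in[0,\eps)\},
\]
with $l(w)=s(w)-\log_dP(w)$. Its deviation $\delta_x=s(U^{\tau_x})$ satisfies $|\delta_x|<\eps$.

Consider the map of $\cU^{\mathbb Z}\times(\mathbb R/\mathbb Z)$ that shifts the sequence and adds $\log_dP(u_1)$ to the second coordinate. It is invertible and preserves the product of the source law and Lebesgue measure. Apply Theorem~\ref{thm:kac} to the set $\cU^{\mathbb Z}\times[0,\eps)$. If $X$ is uniform on $[0,\eps)$ and independent of the source, we obtain that
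\begin{equation}
\E\,\tau_X\le1/\eps,\qquad X'\triangleq X+\delta_X\ \text{ is uniform on }[0,\eps).
\label{eq:kac}
\end{equation}
The null set of $x$ with $\E\,\tau_x=\infty$ is discarded from now on.

\begin{lemma}
\label{lem:variance}
$\E\,\delta_X^2\le\frac8{27}\eps^2$.
\end{lemma}

\begin{IEEEproof}
Measure $x$, $s$ and $\delta_x$ in units of $\eps$. By \eqref{eq:kac}, $\E(X'-\frac12)^2=\E(X-\frac12)^2$, which says that $\E\,\delta_X^2=\E[(1-2X)\delta_X]$. It therefore suffices to prove, for almost every fixed source sequence, that
\[
J\triangleq\int_0^1\bigl[3(1-2x)\delta_x-2\delta_x^2\bigr]\,\dd x\le\frac8{27}.
\]

A residue $s\ge0$ stops all remaining $x<1-s$, and a residue $s<0$ stops all remaining $x\ge|s|$. So the unstopped offsets always form an interval. At each step, this interval is unchanged, loses a left part, loses a right part, or is removed entirely. Up to a null set, $[0,1)$ thus splits into three intervals:
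\begin{itemize}
\item $[0,A)$, a union of consecutive intervals $[y,z)$ on each of which $\delta_x=1-z$;
\item $[1-B,1)$, which has the same form after the reflection $(x,\delta)\mapsto(1-x,-\delta)$;
\item $[A,1-B)$, possibly empty, on which $\delta_x$ is constant.
\end{itemize}
The integrand is invariant under the reflection, so assume that $A\ge B$. Put $v=A+B$, $t=A-B$ and $g(z)=z(1-z)^2$.

An interval $[y,z)$ of the first kind contributes
\[
(z-y)(1-z)(1-3y-z)=g(z)-g(y)+(z-y)\,y\,(2z-1-y).
\]
Since $y(2z-1-y)\le(z-\frac12)_+^2$, the interval $[0,A)$ contributes at most $g(A)+A(A-\frac12)_+^2$. Likewise $[1-B,1)$ contributes at most $g(B)$, because $B\le\frac12$. The middle interval contributes $(1-v)(-3t\delta-2\delta^2)\le\frac98(1-v)t^2$. Using the identity $g(A)+g(B)+(1-v)t^2=v(1-A)(1-B)$, we get
\begin{equation}
J\le\frac{v(2-v)^2}4+\frac{(1-3v)t^2}8+A\bigl(A-\tfrac12\bigr)_+^2.
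\label{eq:J}
\end{equation}

If $v<\frac13$, this is at most $\frac{25}{108}+\frac1{72}<\frac8{27}$. Suppose that $v\ge\frac13$. The first term of \eqref{eq:J} is at most $\frac8{27}$, so it suffices to show that the other two have a non-positive sum. This is clear if $A\le\frac12$. If $A>\frac12$, then $t\le v\le1$ gives $0<2A-1=t-(1-v)\le t(2v-1)/v$. Together with $A\le v$, this yields
\[
A\bigl(A-\tfrac12\bigr)^2\le\frac{(2v-1)^2t^2}{4v}\le\frac{(2v-1)t^2}4\le\frac{(3v-1)t^2}8.
\]
\end{IEEEproof}

A {\em mixture} is a probability distribution on finitely many schemes. Its parameters $c$, $T$ and $\Delta$ are the averages of those of the schemes.

\begin{lemma}
\label{lem:mixture}
For $0<\eps<\frac12$, there is a mixture $\cM_\eps$ of schemes $S_x$ with
\[
c=1,\qquad T\le T_\eps\triangleq\frac{d^\eps}\eps,\qquad \Delta\le K_\eps\triangleq\frac4{27}\,d^{2\eps}\eps^2\log d.
\]
Furthermore, either $\delta_X=0$ almost surely, or some $S_x$ has $c<1$.
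\end{lemma}

\begin{IEEEproof}
Weight the law of $X$ by $\omega(x)=d^{-x}/\E\,d^{-X}$, which is at most $d^\eps$. By \eqref{eq:kac}, the weighted mean of $T$ is at most $T_\eps$, and the weighted mean of $c$ is
\[
\E\bigl[\omega(X)\,d^{-\delta_X}\bigr]=\frac{\E\,d^{-X'}}{\E\,d^{-X}}=1.
\]
By \eqref{eq:psi}, the weighted mean of $\Delta\log d$ is then $\E[\omega(X)\psi(\delta_X)]$. Since $\psi(y)\le\frac12d^\eps y^2\log^2d$ for $|y|\le\eps$, Lemma~\ref{lem:variance} bounds this by $K_\eps\log d$. The mean of an integrable random vector in $\mathbb R^3$ is a finite convex combination of its values, which gives $\cM_\eps$.

If no $S_x$ has $c<1$, then almost all have $c=1$. This means that $\E[d^{-X'}|X]=d^{-X}$. Hence $\E(d^{-X'}-d^{-X})^2=\E\,d^{-2X'}-\E\,d^{-2X}=0$.
\end{IEEEproof}

The next lemma turns the mixture into a single code. It applies a rounding argument of Shapley--Folkman type (see \cite{Starr}) along the source tree, and pushes the remaining randomness to ever less probable words.

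\begin{lemma}
\label{lem:derandomize}
Fix $\eta\in(0,1)$. For every sufficiently small $\eps$, either $\delta_X=0$ almost surely, or there is a code with phrases of unbounded length such that
\[
c<1,\qquad T\le(1+3\eta)T_\eps,\qquad\Delta\le(1+3\eta)K_\eps,\qquad|\delta|\le(1+\eta)\eps.
\]
\end{lemma}

\begin{IEEEproof}
Let $\eta_j=\eta(1-\sqrt\rho)\rho^{j/2}$ for $j\ge0$, so that $\sum_j\eta_j=\eta$. Only finitely many words have probability greater than $\eta_0^2$. Take $\eps$ so small that each of them has $s(w)=0$ or $|s(w)|\ge\eps$. All the schemes $S_x$ then make the same decisions at these words.

Suppose that $\delta_X$ is not almost surely zero. Add to $\cM_\eps$, with a small weight, a scheme $S_x$ with $c<1$. This gives a mixture with $c<1$, $T\le(1+\eta)T_\eps$ and $\Delta\le(1+\eta)K_\eps$.

A {\em continuation} at a word $w$ is a prefix-free set of extensions of $w$, of total probability $P(w)$, with an integer length assigned to each. The set $\{w\}$ is allowed, and is said to {\em stop} at $w$. At the beginning of stage $j\ge0$, we have some {\em final} phrases with assigned lengths, and a non-empty set of {\em candidates}, each of probability at most $\eta_j^2$. Together these words form a dictionary. Each candidate carries a distribution on finitely many continuations, each with a finite contribution to $T$. The totals $c,T,\Delta$ are the sums of the contributions of the final phrases and the mean contributions of the candidates. All deviations satisfy $|\delta|\le\eps(1+\sum_{i<j}\eta_i)$.

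At stage $0$, the final phrases are the common phrases of probability greater than $\eta_0^2$. The candidates are the minimal words of probability at most $\eta_0^2$ that have no final prefix, and their continuations are inherited from the mixture. A candidate exists, since otherwise $c=1$. Stage $j$ consists of three steps.

(a) {\em Reweighting.} The weights at all the candidates range over a countable product of simplices, which is compact. On it, $c$ and $\Delta$ are continuous because $\delta$ is bounded, and $T$ is lower semicontinuous. Minimize $\Delta$ over the compact convex set on which $c$ and $T$ do not exceed their current values. By the Krein--Milman theorem, the minimum is attained at an extreme point. At this point at most two candidates are randomized. Indeed, with three there would be a non-zero perturbation, admissible with both signs, that preserves $c$ and $T$.

(b) {\em Closing.} Declare one or two candidates {\em open}, including all the randomized ones. Every other candidate has a single continuation, whose phrases become final.

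(c) {\em Postponing.} Suppose that a continuation stops at an open word $w$ with length $l$. Replace it by the mixture $\cM_{\eps\eta_j}$ appended to $w$, in which a phrase $w'$ of length $l(w')$ becomes the phrase $ww'$ of length $l+l(w')$. Since the appended mixture has $c=1$, the total $c$ is unchanged. Deviations add under concatenation, so $|\delta|$ grows by at most $\eps\eta_j$. The totals $T$ and $\Delta$ grow by at most
\[
2\eta_j^2\,T_{\eps\eta_j}\le2\eta_jT_\eps\qquad\text{and}\qquad2\eta_j^2\,K_{\eps\eta_j}\le2\eta_jK_\eps,
\]
respectively. Now no continuation stops at an open word, so each splits into continuations at the children of that word. These children have probability at most $\rho\eta_j^2=\eta_{j+1}^2$, and they are the candidates of stage $j+1$.

The open words of stage $j$ have total probability at most $2\eta_j^2$, which tends to zero. So the phrases that eventually become final form a dictionary. The bounds on $c$ and $T$ pass to the limit by monotone convergence, and the bound on $\Delta$ by bounded convergence. Every open word is a prefix of a final phrase, so the phrase lengths are unbounded.
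\end{IEEEproof}

To finish the proof, let $\eps=(1+4\eta)/L$ with $L$ large, so that $(1+3\eta)T_\eps\le L$. If $\delta_X=0$ almost surely, then some $S_x$ is a code with $\delta=0$ and $T\le L$, and so $R(L)=R^*(L)=0$. This case cannot occur if some $\log_dP(u)$ is irrational, as the phrases $uu\cdots u$ show.

Otherwise, take the code of Lemma~\ref{lem:derandomize}. We adjust it so that $T$ is close to $L$. For a large integer $m$, replace the phrases longer than $m$ by their prefixes of length $m$. Their total probability $\zeta$ is positive and tends to zero as $m\to\infty$. Replace one of these prefixes by all its extensions by $j$ letters, with $j\ge0$ chosen so that $L-1<T\le L$. Give every new phrase $w$ the length $\lfloor-\log_dP(w)\rfloor$, so that $-1<\delta(w)\le0$.

The bound $\delta\le(1+\eta)\eps$ is preserved, $c$ grows by at most $d\cdot\zeta$, and $\Delta$ grows by at most $(1+\eta)\eps\zeta$. For large $m$ we therefore have a code with $\Delta\le(1+4\eta)K_\eps$, and its dictionary is finite if $\cU$ is finite. It satisfies
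\[
\frac\Delta T\le\frac{(1+4\eta)K_\eps}{L-1},\qquad\frac{\sup_w\delta(w)}T\le\frac{(1+\eta)\eps}{L-1}.
\]
Letting $L\to\infty$ and then $\eta\to0$ proves \eqref{eq:avg} and \eqref{eq:max}.

\subsubsection{Proof of Theorem~\ref{thm:tight}}

For every phrase of every code, the point $(|w|,\delta(w))$ belongs to the lattice $\{(n,n\alpha+k)\colon n,k\in\mathbb Z\}$. Start from the basis $(1,\alpha)$, $(1,\alpha-1)$. Repeatedly replace the vector whose second coordinate is larger in absolute value by the sum of the two vectors. This is the subtractive Euclidean algorithm. It produces bases $(n_1,a)$, $(n_2,-b)$ with
\[
n_1,n_2\ge1,\qquad a,b>0,\qquad n_1b+n_2a=1,\qquad a,b\to0.
\]
In such a basis, write $(|w|,\delta)=i\,(n_1,a)+j\,(n_2,-b)$. The integers
\begin{equation}
i=b|w|+n_2\delta,\qquad j=a|w|-n_1\delta
\label{eq:ij}
\end{equation}
are not both non-positive, since $|w|\ge1$. Hence $j\le0$ implies $\delta\ge a$, and $i\le0$ implies $\delta\le-b$.

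{\em Maximal redundancy.} If a code has $\delta<a$ on all phrases, then $j\ge1$ on all phrases. Taking expectations in \eqref{eq:ij} gives $aT\ge1+n_1\Delta\ge1$. So for $L=1/a-1$ we have $R^*(L)\ge a/L$, that is, $L^2R^*(L)\ge1-a$. This proves equality in \eqref{eq:max}.

{\em Average redundancy.} We interpolate $\psi$ at the two basis vectors and their sum, which are the three returns in Slater's three-gap theorem \cite{Slater}. Put $p=\psi(a-b)-\psi(-b)$ and $q=\psi(a-b)-\psi(a)$. We claim that every phrase satisfies
\begin{equation}
\psi(\delta)\ge\psi(a-b)+(i-1)p+(j-1)q.
\label{eq:plane}
\end{equation}
By convexity, $p/a\le\psi'(a-b)\le-q/b$. Let $\theta=\psi'(a-b)$ if $i,j\ge1$, let $\theta=-q/b$ if $j\le0$, and let $\theta=p/a$ if $i\le0$. The line of slope $\theta$ through $(a-b,\psi(a-b))$ is then either a tangent of $\psi$, or a secant that meets the graph only on one side of $\delta$. Therefore
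\[
\psi(\delta)\ge\psi(a-b)+\theta\bigl((i-1)a-(j-1)b\bigr),
\]
and this implies \eqref{eq:plane} in each of the three cases.

For a code with finite $T$ and $\Delta$, combining \eqref{eq:psi}, \eqref{eq:ij} and \eqref{eq:plane} gives
\[
\Delta\log d\ge\psi(a)+\psi(-b)-\psi(a-b)+(pb+qa)T+(pn_2-qn_1)\Delta.
\]
Consider only bases whose ratio $\xi=\max\{a/b,b/a\}$ is at most $2$. Then $n_1,n_2=O(1/a)$ and $p,q=O(a^2)$. Expanding $\psi(y)=\frac12y^2\log^2d+O(|y|^3)$ yields
\begin{equation}
\Delta\ge\frac{ab\log d}2\Bigl[2+O(a)-\bigl(1+O(a)\bigr)(a+b)T\Bigr],
\label{eq:affine}
\end{equation}
where the $O(a)$ terms do not depend on the code. For $L=\frac4{3(a+b)}$, it follows that
\begin{equation}
L^3R(L)\ge\frac{4\xi}{(1+\xi)^2}\cdot\frac4{27}\log d-O(a).
\label{eq:ratio}
\end{equation}
For an adaptive code, apply \eqref{eq:affine} to each phrase given its past, and sum over the phrases. The constant term is multiplied by $\E N\ge n/L$, and $T$ is replaced by $n$. So \eqref{eq:ratio} also holds for $R_{\rm a}$.

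One step of the algorithm replaces $\xi$ by $\xi-1$ if $\xi>2$, and by $1/(\xi-1)$ if $\xi<2$. Hence $\xi\le(1+\sqrt5)/2$ infinitely often, and \eqref{eq:ratio} gives \eqref{eq:golden}. If the partial quotients of $\alpha$ are unbounded, then so is $\xi$. It can increase only through the second rule, so $\xi\to1$ along a subsequence. Then \eqref{eq:ratio} matches \eqref{eq:avg}.

\subsection{Discussions on the Bounds}
\label{sub:discussion}

\begin{discussion}
The refined bound in \cite{Sason} concerns codes with $\delta\ge0$, such as Shannon codes. Within that class there is no analogue of Theorem~\ref{thm:general}. Take the equiprobable source on $d^j+1$ letters, and let $\gamma=\log_d(1+d^{-j})$. Then $\delta(w)\equiv-\gamma|w|\pmod1$, so $\delta(w)\ge0$ forces $\delta(w)\ge1-\gamma|w|$. The redundancy rate is therefore at least $1/L-\gamma$, even for adaptive codes, and $\gamma\to0$ as $j\to\infty$. A bound of order $L^{-3}$ that is uniform in the source requires deviations of both signs.
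\end{discussion}

\begin{discussion}
Some dependence on $\rho$ is needed in Theorem~\ref{thm:general}. For the memoryless source $(\rho,1-\rho)$, every phrase costs at least one digit, while the entropy tends to zero as $\rho\to1$. Thus $R_{\rm a}(L)\ge1/L-o(1)$ for fixed $L$. The constant in \eqref{eq:general} is not claimed to be optimal. For $d=2$ and small $\rho$, it exceeds the tight memoryless constant by a factor close to $\beta=2\log2$.
\end{discussion}

\begin{discussion}
The only constraint in this paper is on the average phrase length. The theorems do not bound the longest phrase or the size of the dictionary. The model also differs from that of \cite{Shayevitz}, where the redundancy decays exponentially in a hard delay constraint. There the encoder carries its state forward, whereas here every phrase ends with a complete codeword.
\end{discussion}

\section{Bounds for Markov Sources with Fixed Dictionaries}
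\label{sec:markov}

For a Markov source, it is customary to use one dictionary and one code for each state. Suppose that the states at which phrases start have a single recurrent class, with stationary law $\nu$. Let $\overline T$ and $\overline\Delta$ be the $\nu$-averages of $T$ and $\Delta$. Then $\overline T$ is the long-run average phrase length, and $\overline\Delta/\overline T$ is the redundancy rate. The following bound does not depend on the number of states.

\begin{corollary}
Consider an irreducible finite Markov chain whose transition probabilities are at most $\rho<1$, and let $C>C_d$. There are codes with one finite dictionary per state, and with arbitrarily small redundancy rate, such that
\[
\frac{\overline\Delta}{\overline T}\le\frac C{(1-\rho)^3\,\overline T^{\,3}}.
\]
\end{corollary}

\begin{IEEEproof}
Fix $0<M\le\beta/64$, and put $M'=M/(1-\rho)$ and $\lambda'=\lambda(M)\sqrt{C_d/C}$. Choose $m$ so that $m(\lambda(M)-\lambda')\ge2\log d$. Draw the initial state from the stationary law of the chain, and for each initial state use the adaptive code of Proposition~\ref{prop:lagrange}.

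Let $x(s,S)$ be the expected number of phrases that start in state $s$ and use the code $S$. Only finitely many pairs occur, and all their dictionaries are finite. The states at times $0$ and $m$ have the same law. Hence $x$ is {\em balanced}: for each state, the expected numbers of phrases that start and that end there are equal. Since $\sum x(s,S)T(s,S)=m$, inequality \eqref{eq:lagrange} gives
\[
\sum_{s,S}x(s,S)\bigl[\Delta(s,S)\log d+\lambda'T(s,S)-M'\bigr]\le0.
\]
The same inequality then holds at some vertex of the polytope of balanced probability vectors on these pairs.

If this vertex involves $j$ states, the balance and normalization equations on its support have rank at most $j$. So it uses exactly one code in each of these states. By extremality, the states form a single recurrent class. Give every other state a Shannon code on single letters. By irreducibility, the parsing eventually enters that class.

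The resulting code satisfies $\overline\Delta\log d+\lambda'\overline T\le M'$. Hence
\[
\overline\Delta\,\overline T^{\,2}\le\max_{y\ge0}\frac{y^2(M'-\lambda'y)}{\log d}=\frac{4M'^3}{27\lambda'^2\log d}=\frac C{(1-\rho)^3}.
\]
Its redundancy rate is at most $M'/\log d$, which tends to zero with $M$.
\end{IEEEproof}

If a countable dictionary is allowed, then a single one suffices, and every large $L$ can be prescribed. Define $R$ and $R^*$ as before, for a chain that starts in a state $s$ and for dictionaries whose phrases all end in $s$. Successive phrases are then independent and identically distributed.

\begin{corollary}
Consider an irreducible finite Markov chain that is not a deterministic cycle. If it starts in a state $s$ of stationary probability $\pi$, then
\[
\limsup_{L\to\infty}L^3R(L)\le\frac{4\log d}{27\pi^2},\qquad\limsup_{L\to\infty}L^2R^*(L)\le\frac1\pi.
\]
\end{corollary}

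\begin{IEEEproof}
The excursions from $s$ form a memoryless source with a countable alphabet of at least two letters, and their mean length is $1/\pi$. By Wald's identity, a phrase with $T$ excursions on average has $T/\pi$ source letters on average. Its deviation $\delta$ is the same in both descriptions. Apply Theorem~\ref{thm:dms} to the excursions, with $\pi L$ in place of $L$, and multiply both rates by $\pi$.
\end{IEEEproof}

\end{document}
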